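# A SHORT PROOF OF THE CHENG–SERFLING RATES FOR THE $L_2$-ERROR OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_n$ be a kernel estimate, with integrable and square integrable kernel, of a density $f$ on the line. Under smoothness or tail conditions on $f$, and matching conditions on the kernel and bandwidth, Cheng and Serfling (1979) bounded all even moments of the $L_2$-error $\|f_n-f\|$ and deduced *almost sure* rates of convergence. This paper gives a short, self-contained proof of these theorems. Replacing one observation by a fresh one, as in Stein's method, shows that the $k$-th root of the $k$-th moment of the error satisfies a quadratic inequality. No combinatorial expansion, martingale or concentration inequality is needed. The same identity gives an almost sure $O(\cdot)$ bound at the limiting exponent.

*Key Phrases:* Kernel density estimation; $L_2$-error; Moment bounds; Almost sure rates.

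---

**1. Introduction.** Let $X_1,X_2,\dots$ be independent observations with density $f$ on the real line, and estimate $f$ by

$$f_n(x)=n^{-1}\sum_{i=1}^nK_n(x-X_i),\qquad K_n(x)=c_n^{-1}K(x/c_n),$$

where $0<c_n\to0$. Throughout, $K\in L_1\cap L_2$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $L_2(-\infty,\infty)$.

K. F. Cheng and Serfling (1979), cited below as CS, studied $\|f_n-f\|$ because its square is the remainder when a functional such as $\int f^2$ is linearized. Their main result (their Theorems 1 and 2) concerns densities and kernels in classes $W_s$ and $H_s$, recalled in Section 2. For $c_n=An^{-1/(2s+1)}$ and $\gamma=s/(2s+1)$, it gives

$$\text{(A)}\qquad E\{\|f_n-f\|^{2r}\}=O(n^{-2r\gamma}),\quad r=1,2,\dots,$$

$$\text{(B)}\qquad n^{\alpha}\|f_n-f\|\to_{a.s.}0,\quad \alpha<\gamma,$$

together with a moment bound for general bandwidths and a probability bound suited to Berry–Esséen theorems.

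CS separate off the bias, for which they quote Nadaraya (1974) and E. P. Cheng and Serfling (1979). They then expand $E\{\|f_n-Ef_n\|^{2r}\}$ as a $2r$-fold sum and count the nonzero terms. Today the expansion would usually be replaced by the bounded differences inequality of McDiarmid (1989) or the vector martingale inequality of Pinelis (1994). Rakhlin and Sridharan (2015) give a very brief reduction of an inequality of the latter kind to the Azuma–Hoeffding inequality. Finer results on the error, obtained with heavier tools, are due to Giné and Mason (2004), Mason (2009), and Goldenshluger and Lepski (2011).

We shall instead use a single identity, relation (2) below, which treats bias and fluctuation together. The device behind it belongs to Stein's method: write a moment as a covariance, resample one summand, and apply Hölder's inequality. The closest precedent known to us is the proof of Theorem 1.5(iii) of Chatterjee (2007), for centered real variables. Mackey et al. (2014) extend that argument to matrices. For related derivations of Rosenthal's inequality see Chen, Raič and Thành (2019) and Tropp (2026, Appendix B), where a quadratic inequality is also solved. Our contribution is to apply the device directly to the uncentered, $L_2$-valued error $f_n-f$. We claim no novelty for the rates or for the ideas in the bias estimates, which are proved here so that nothing rests on a citation.

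Theorems 1 and 2 are the main theorems of CS. Theorem 3 contains their Theorems 3 and 4, which assume conditions on characteristic functions. Theorem 4 treats the limiting exponent $\alpha=\gamma$.

**2. Bounds for $\|f_n-f\|$.** Put

$$\delta_n=\|Ef_n-f\|,\qquad b_n=c_n^{-1/2}\|K\|+\|f\|.$$

We first bound every moment of the error in terms of these two quantities.

LEMMA 1. *Let $f\in L_2$. For all integers $n\ge1$ and $k\ge2$,*

$$\big(E\{\|f_n-f\|^k\}\big)^{1/k}\le\delta_n+b_n(2k/n)^{1/2}.\tag{1}$$

PROOF. Take one more independent observation $X_0$ from $f$, and put $Y_i=K_n(\cdot-X_i)-f$, so that $\|Y_i\|\le b_n$. Let

$$U=f_n-f=n^{-1}(Y_1+\dots+Y_n),\qquad V=U+n^{-1}(Y_0-Y_1).$$

Then $V$ is distributed as $U$, is independent of $Y_1$, and satisfies $\|U-V\|\le d$, where $d=2b_n/n$. Write $R=\|U\|$, $S=\|V\|$ and $m=(ER^k)^{1/k}\le b_n$. Since $R^2=n^{-1}\sum_{i=1}^n\langle Y_i,U\rangle$, symmetry gives $m^k=E\{\langle Y_1,U\rangle R^{k-2}\}$, that is,

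$$m^k=E\{\langle Y_1,V\rangle S^{k-2}\}+E\{\langle Y_1,U-V\rangle R^{k-2}\}+E\{\langle Y_1,V\rangle(R^{k-2}-S^{k-2})\}.\tag{2}$$

In the first term, independence lets us replace $Y_1$ by its mean $Ef_n-f$. In the third, factor the difference of powers and use $|R-S|\le d$. The Cauchy–Schwarz and Hölder inequalities then give

$$m^k\le\delta_nES^{k-1}+b_nd\sum_{j=0}^{k-2}E\{S^jR^{k-2-j}\}\le\delta_nm^{k-1}+k\,b_nd\,m^{k-2},$$

where the summand $j=0$ comes from the second term of (2). If $m>\delta_n$, it follows that $(m-\delta_n)^2\le m(m-\delta_n)\le 2kb_n^2/n$. This proves (1). □

To bound $\delta_n$ we recall the classes used by CS.

- For even $s\ge2$, $W_s$ consists of the densities with a bounded continuous $s$-th derivative in $L_2$. The class $H_s$ consists of the bounded even kernels with $\int K=1$, $\int u^jK(u)du=0$ for $1\le j<s$, $\int u^sK(u)du\ne0$, and $\int |u|^s|K(u)|du<\infty$.
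- For $\frac12<s<1$, $W_s$ consists of the Lipschitz densities with $\int_{|x|>T}f=O(T^{-q})$ as $T\to\infty$, where $q=(s-\frac12)/(1-s)$.
- $W_1$ consists of the densities which have a bounded continuous derivative in $L_2$, or which are Lipschitz with bounded support.
- For $\frac12<s\le1$, $H_s$ consists of the probability densities with finite second moment.

The last definition, as given in CS, does not mention square integrability, but their proof uses the stronger condition that $K$ be bounded. Our standing assumption $K\in L_2$ cannot be dropped: if $K\ge0$ is not in $L_2$ while $f$ is, then $\|f_n-f\|=\infty$.

LEMMA 2. *Suppose that $s$ lies in $(\frac12,1]$ or is a positive even integer, and that $f\in W_s$, $K\in H_s$. Then*

$$f\in L_2\quad\text{and}\quad\delta_n=O(c_n^s).\tag{3}$$

PROOF. Put $\Delta(x)=Ef_n(x)-f(x)=\int K(u)[f(x-c_nu)-f(x)]du$.

Suppose first that $s$ is an integer and that $f^{(s)}$ is bounded, continuous and in $L_2$. In Taylor's formula the terms of degrees $1,\dots,s-1$ integrate to zero against $K$, leaving

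$$\Delta(x)=\int\!\!\int_0^1K(u)\frac{(-c_nu)^s(1-t)^{s-1}}{(s-1)!}f^{(s)}(x-tc_nu)\,dt\,du.$$

By Minkowski's integral inequality, $\delta_n\le (c_n^s/s!)\,\|f^{(s)}\|\int|u|^s|K(u)|du$.

In the remaining cases $f$ has a Lipschitz constant $L$ and $K$ is a density. Thus $|\Delta|\le\epsilon$, where $\epsilon=Lc_n\int|u|K(u)du$. Since $Ef_n$ is a density, $\int\Delta=0$ and the negative part $\Delta^-$ is at most $\min(f,\epsilon)$. Hence, for every $T>0$,

$$\delta_n^2\le\epsilon\int|\Delta|=2\epsilon\int\Delta^-\le4T\epsilon^2+2\epsilon\int_{|x|>T}f.$$

For $s<1$ take $T=\epsilon^{2s-2}$. Then $T\to\infty$ and $T^{-q}=\epsilon^{2s-1}$, so both terms are $O(\epsilon^{2s})$. For $s=1$ take a fixed $T$ such that $f$ vanishes off $[-T,T]$.

In all cases $f=K_n*f-\Delta$ belongs to $L_2$, because $\|K_n*f\|\le\|K_n\|$. □

The first half of this proof is the usual Taylor argument. The second applies to $Ef_n$ the variation on Scheffé's theorem due to Serfling (1979).

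THEOREM 1. *Under the conditions of Lemma 2, for each positive integer $r$,*

$$E\{\|f_n-f\|^{2r}\}=O((nc_n)^{-r})+O(c_n^{2rs}).\tag{4}$$

*When $c_n=An^{-1/(2s+1)}$ with $A>0$, the right-hand side is $O(n^{-2sr/(2s+1)})$.*

PROOF. Take $k=2r$ in (1), and insert $\delta_n=O(c_n^s)$ and $b_n=O(c_n^{-1/2})$. □

THEOREM 2. *Under the conditions of Lemma 2, and with $c_n=An^{-1/(2s+1)}$, $A>0$, the following hold.*

(i) *If $\alpha<s/(2s+1)$, then*

$$n^\alpha\|f_n-f\|\to_{a.s.}0.\tag{5}$$

(ii) *If $a_n=Bn^{-\beta}$, where $B>0$ and $\beta<(s-\frac12)/(2s+1)$, then*

$$P(n^{1/2}\|f_n-f\|^2>a_n)=O(a_n).\tag{6}$$

PROOF. Let $\alpha<\gamma=s/(2s+1)$ and $\eta>0$. By Theorem 1 and Markov's inequality,

$$P(n^\alpha\|f_n-f\|>\eta)=O(n^{-2r(\gamma-\alpha)})$$

for every $r$, so this probability decreases faster than any power of $n$. The Borel–Cantelli lemma gives (i). For (ii), take $\eta=B^{1/2}$ and $\alpha=\frac14+\frac12\beta$. The condition on $\beta$ says exactly that $\alpha<\gamma$. □

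REMARK. This completes the proof of the main result. The classes $W_s$ and $H_s$ entered only through (3). Theorems 1 and 2 therefore hold for any $s>0$ and any $f$ and $K\in L_1\cap L_2$ satisfying (3). □

One such case is the setting of Watson and Leadbetter (1963), also treated by CS. Write $\phi_g(t)=\int e^{itx}g(x)dx$.

LEMMA 3. *Let $p>0$. Suppose that $|\phi_f(t)|\le D|t|^{-p}$ for some constant $D$ and all $t\ne0$, and that $J=\int|t|^{-2p}|1-\phi_K(t)|^2dt<\infty$. Then $p>\frac12$, and (3) holds with $s=p-\frac12$.*

PROOF. Since $\phi_K$ vanishes at infinity, $J<\infty$ forces $p>\frac12$. Thus $\phi_f$, and hence $f$, is in $L_2$. By Plancherel's theorem,

$$2\pi\delta_n^2=\int|1-\phi_K(c_nt)|^2|\phi_f(t)|^2dt\le D^2Jc_n^{2p-1}.\qquad\square$$

CS assume that $|t|^p|\phi_f(t)|$ has a finite positive limit as $|t|\to\infty$. Because $|\phi_f|\le1$, this implies our condition on $\phi_f$. The Remark now gives their Theorems 3 and 4.

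THEOREM 3. *Under the conditions of Lemma 3, and with $c_n=An^{-1/(2p)}$, $A>0$,*

$$E\{\|f_n-f\|^{2r}\}=O(n^{-r(2p-1)/(2p)}),\qquad r=1,2,\dots.$$

*Moreover, (5) holds for $\alpha<(2p-1)/(4p)$, and (6) holds for $a_n=Bn^{-\beta}$ with $B>0$ and $\beta<(p-1)/(2p)$.*

A closer estimate of the third term of (2) reaches the limiting exponent, which CS do not treat. For bounded $f$ the conclusion can also be derived from Theorem 1 of Goldenshluger and Lepski (2011), whose proof uses Talagrand's inequality in Bousquet's form.

THEOREM 4. *Let $s>0$ and $c_n=An^{-1/(2s+1)}$, $A>0$. Suppose that (3) holds, as it does under the conditions of Lemma 2 or Lemma 3. Then, with probability 1,*

$$\|f_n-f\|=O(n^{-s/(2s+1)}).$$

PROOF. Keep the notation of the proof of Lemma 1, now with $n\ge3$ and $k=\lceil2\log n\rceil\ge3$. For fixed $w\in L_2$, Young's inequality gives

$$E|\langle Y_1,w\rangle|\le\langle|K_n|*f+f,|w|\rangle\le\sigma\|w\|,\qquad\sigma=\Big(1+\int|K|\Big)\|f\|.$$

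Also $|R^{k-2}-S^{k-2}|\le kd(S+d)^{k-3}$. Conditioning on $V$, we find that the third term of (2) is at most

$$\sigma kd\,E(S+d)^{k-2}\le\sigma kd\,(m+d)^{k-2}.$$

If $m>kd$, then $(m+d)^{k-2}\le e\,m^{k-2}$, and (2) yields $m(m-\delta_n)\le d(b_n+e\sigma k)$. Thus, whether or not $m>kd$,

$$m\le kd+\delta_n+[d(b_n+e\sigma k)]^{1/2}.$$

Here $b_n$ and $k$ are both $O(c_n^{-1/2})$, and $k=o(n^{1/2})$. Since $d=2b_n/n$, the right-hand side is $O(c_n^s+(nc_n)^{-1/2})$. Hence $m\le Cn^{-s/(2s+1)}$ for a constant $C>0$. By Markov's inequality,

$$P(\|f_n-f\|>eCn^{-s/(2s+1)})\le e^{-k}\le n^{-2},$$

and the Borel–Cantelli lemma completes the proof. □

We close by comparing the proof of Theorems 1 and 2 with the shortest alternatives known to us. All need the bias estimate and the final use of Markov's inequality, so the difference lies in Lemma 1.

The proof of CS centers the estimate, expands a $2r$-fold sum, and counts and bounds the surviving terms. The bounded differences proof is brief when McDiarmid's inequality is quoted. Written out, it requires a Doob martingale, Hoeffding's lemma, an $n$-step bound on a moment generating function, a passage back to moments, and a separate mean square calculation to locate the mean. The approaches of Pinelis and of Rakhlin and Sridharan avoid that last calculation, but retain the centering, the martingale and the exponential bound.

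Lemma 1 uses none of these steps. It consists of identity (2) and the Cauchy–Schwarz and Hölder inequalities, and it gives an explicit bound for every $n$ and $k\ge2$, with the same order $k^{1/2}$ as the exponential methods.

## REFERENCES

[1] Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 305–321.

[2] Chen, L. H. Y., Raič, M. and Thành, L. V. (2019). On the error bound in the normal approximation for Jack measures. arXiv:1902.03476.

[3] Cheng, E. P. and Serfling, R. J. (1979). Convergence Rates for the Mean Integrated Squared Errors of Some Nonparametric Density Estimators of Recursive δ-Function Type. Florida State University Statistics Report M505. (Cited as reported in [4].)

[4] Cheng, K. F. and Serfling, R. J. (1979). On Rates of Convergence in the $L_2$-Norm of Nonparametric Probability Density Estimates. Florida State University Statistics Report M506.

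[5] Giné, E. and Mason, D. M. (2004). The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator. *Bernoulli* 10, 721–752.

[6] Goldenshluger, A. and Lepski, O. (2011). Uniform bounds for norms of sums of independent random functions. *Ann. Probab.* 39, 2318–2384.

[7] Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42, 906–945.

[8] Mason, D. M. (2009). Risk bounds for kernel density estimators. *Zap. Nauchn. Sem. POMI* 363, 66–104.

[9] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, Cambridge University Press, 148–188.

[10] Nadaraya, E. A. (1974). On the integral mean square error of some nonparametric estimates for the density function. *Theor. Prob. Applic.* 19, 133–141.

[11] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

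[12] Rakhlin, A. and Sridharan, K. (2015). On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

[13] Serfling, R. J. (1979). A Variation on Scheffé's Theorem, with Application to Nonparametric Density Estimation. Florida State University Statistics Report M502. (Cited as reported in [4].)

[14] Tropp, J. A. (2026). Universality laws for random matrices via exchangeable counterparts. arXiv:2603.05803.

[15] Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* 34, 480–491.
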